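\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Exact in Every Order: Complete Floating-Point Certificates\\ and the Sharp Threshold Where They Become Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checking a network on every input proves it correct only if the answers survive a change of summation order. The
float-safety theorem of Spec2Weights gives a sufficient condition: at each unit, the absolute values of the terms add
up to at most $2^{24}$ grid units. We give necessary and sufficient conditions, and find how far an efficient one can
reach. Let $p$ be the precision, and measure the result of a sum in units of the coarsest binary grid that contains
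its terms. Below $2^p$, all orders agree iff no order ever rounds, and one inequality decides this. From $2^p$ on,
rounding errors can cancel in every order. We characterise this cancellation for all results below $2^{p+1}$ and
decide it in linear time. The bound $2^{p+1}$ is sharp: for every $\eta>0$, both exactness and agreement of all orders
are coNP-complete for results up to $(1+\eta)2^{p+1}$. We also prove that maximising a floating-point sum over its
orders is strongly NP-hard when the precision is part of the input. This confirms a hypothesis of Sz\'asz,
B\'anhelyi and Jelasity.
\end{abstract}

\section{Introduction}

A deployed network does not choose the order of its additions. The library, the batch size and the device choose it.
A certificate must therefore cover every order. Bhattacharjee et al.\ \cite[Theorem~1]{spec} obtain one for networks
written by a language model. If the terms of every unit lie on a binary grid, and their absolute sum $M$ is at most
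$2^{24}$ grid units, then float32 never rounds and enumerating the domain is a proof. When $M$ is larger, the theorem
is silent. This leaves two questions. Which sums really are exact in every order? And can they be recognised without
trying the orders?

We answer both, in every binary precision $p\ge4$.
\begin{itemize}
\item \textbf{A converse.} For results below $2^p$ grid units, all orders agree iff one easily computed number $K$ is
below $2^p$ (Theorem~\ref{t1}). The condition $M\le2^p$ implies this. When the test fails, at most three explicit
orders show the failure.
\item \textbf{Sums that round and are still exact.} Between $2^p$ and $2^{p+1}$, a sum can be exact in every order
although some additions round. We give a complete criterion, testable in linear time (Theorem~\ref{t2}). Only the
result is bounded; the terms may be arbitrarily large.
\item \textbf{A sharp threshold.} Enlarging $2^{p+1}$ by any constant factor makes the problem coNP-complete
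(Theorem~\ref{t3}(a)). So the constant in Theorem~\ref{t2} is optimal unless $\mathrm P=\mathrm{NP}$.
\item \textbf{The worst order is hard to find.} Maximising or minimising the computed sum is NP-hard already with
$O(\log n)$ bits of precision for $n$ terms (Theorem~\ref{t3}(c)). Its NP-hardness was hypothesised in \cite{szasz}.
\end{itemize}

\section{Related work and what is new}

\paragraph{Error-free sums.} It is classical that small multiples of a common power of two add exactly
\cite{higham}. Accurate summation \cite{rump}, error-free matrix products \cite{ozaki} and reproducible summation
\cite{demmel} arrange their data so that this applies. Spec2Weights \cite{spec} uses it as a proof rule for networks.
CertiSum \cite{certisum} checks the same absolute-sum bound at run time, and notes that a failed check does not show
an incorrect value. All of these conditions are sufficient only.

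\paragraph{Verification.} Rounding can invalidate a proof about the real-valued network \cite{jia,zombori}. Sound
methods add an error allowance, as in \cite{murray} and \cite[Lemma~1]{spec}. Sz\'asz et al.\ \cite{szasz} build
neurons that detect the summation order. They observe that interval propagation covers all orders if it follows the
extremal summation trees, and hypothesise that these trees are NP-hard to find.

\paragraph{Complexity.} Kao and Wang \cite{kao} show, by reduction from \textsc{3-Partition}, that it is NP-hard to
minimise the sum of the absolute partial sums of a tree. That quantity is an a priori error bound and involves no
actual rounding. Alsmann et al.\ \cite{alsmann} study the complexity of verifying quantised networks over sets of
inputs. Our hard instances have one neuron and one input, so only the order varies.

\begin{table}[h]
\caption{Conditions for exactness in every order. Magnitudes are in grid units; $R$ is the result.}
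\label{tab:new}
\centering\small
\begin{tabular}{@{}llccl@{}}
\toprule
 & range & necessary & allows rounding & cost per sum\\
\midrule
Spec2Weights, CertiSum & $M$ up to $2^p$ & -- & -- & $O(n)$\\
Theorem~\ref{t1} & $|R|<2^p$ & \checkmark & -- & $O(n)$\\
Theorem~\ref{t2} & $|R|<2^{p+1}$ & \checkmark & \checkmark & $O(n)$\\
Theorem~\ref{t3}(a) & $|R|\le(1+\eta)2^{p+1}$ & & & coNP-complete\\
\bottomrule
\end{tabular}
\end{table}

Our contribution is the last three rows of Table~\ref{tab:new}, together with the hardness of the extremal order. We
know of no earlier converse, criterion or hardness result of this kind.

\section{Arithmetic, orders and certificates}
\label{sec:setup}

\paragraph{Terms.} On one input, a unit adds its products $W_{ij}x_j$ and its bias. We ignore units where all of these
vanish. Otherwise let $g$ be the largest power of two of which they are all integer multiples. Dividing by $g$ gives
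the unit's \emph{list} of integer terms $a_1,\dots,a_n$, at least one of them odd. Write $s_G$ for the sum of a subset
$G$ of the terms and $S$ for the total. Let $P$ be the sum of the positive terms and $-N$ the sum of the negative ones.

\paragraph{Rounding.} Fix $p\ge4$ and put $L=2^p$. A \emph{float} is an integer $k2^j$ with $|k|<L$ and $j\ge0$. Let
$\rho$ round to the nearest float, with ties to even, and let $\delta(s)=\rho(s)-s$. The map $\rho$ is monotone and
odd.

\paragraph{Orders.} An \emph{order} is a binary tree with the terms at its leaves, in any arrangement. Each internal
node rounds the sum of its children. A product that is not a float is either rounded first or enters a fused
multiply--add unrounded; this choice is part of the order. A list is \emph{stable at $R$} if every order returns $R$.
It is \emph{exact} if it is stable at $S$.

\paragraph{Float32.} Here $p=24$, and we identify the two zeros. We assume gradual underflow and
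\begin{equation}\label{range}
g\ge2^{-149},\qquad g\max(P,N)\le2^{127}.
\end{equation}
Both follow from the hypotheses of \cite[Theorem~1]{spec}. Under them the exponent limits do not affect our criteria
(App.~\ref{app:cor}).

\section{Theory: two complete criteria and their limit}

All proofs are in App.~\ref{app:proofs}.

\subsection{T1: below $2^p$, agreement forces exactness}

Let $\mu$ be the least magnitude of an odd term. Put $P^*=P$ if $P$ is odd and $P^*=P-\mu$ otherwise. Define $N^*$
from $N$ in the same way, and let
\[K=\max(P^*,N^*).\]

\begin{theorem}[Criterion and converse]\label{t1}
Take a list of integers with at least one odd term.
\begin{enumerate}
\item[(a)] No operation rounds in any order iff $K<L$.
\item[(b)] For $|R|<L$, the list is stable at $R$ iff $K<L$ and $R=S$. If $K\ge L$, then $O(n)$ operations find at
most three orders that have no common result of magnitude below $L$.
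\end{enumerate}
\end{theorem}

The number $K$ is odd and at most $P+N$, so the hypothesis $M\le2^{24}$ of \cite{spec} implies $K<2^{24}$. Part (a)
is an elementary sharpening of that hypothesis. Part (b) shows that, in this range, errors cannot cancel in all
orders, and all orders cannot make the same mistake.

\subsection{T2: below $2^{p+1}$, two roundings decide}

Now let the terms be floats. This holds whenever the products are exact, for example on binary or one-hot inputs. It
also covers agreement of unfused evaluations in general, with the rounded products as terms. For a float $R$ define its
\emph{cell} $C=\{T\in\Z:\rho(T)=R\}$.

\begin{theorem}[Complete criterion]\label{t2}
Let the terms and $R$ be floats, with $|R|<2L$. The list is stable at $R$ iff both conditions below hold.
\begin{enumerate}
\item[(H1)] $S+\delta(s_G)\in C$ for every subset $G$, the empty set included.
\item[(H2)] There are no signs $\eps,\sigma\in\{\pm1\}$ and disjoint subsets $G,X$ for which
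\[S+\eps\in C,\qquad S+2\eps\notin C,\qquad s_G\equiv-\eps\pmod4,\qquad\sigma s_G>L,\]
and, with $u=s_G+\eps+s_X$, one of the following holds:
\begin{enumerate}
\item[(i)] $s_X\equiv-\eps\pmod4$ and $\sigma s_X<-L$;
\item[(ii)] $u\equiv-\eps\pmod4$ and $\sigma u>L$;
\item[(iii)] $u\equiv-2\eps\pmod8$ and $\sigma u>2L$.
\end{enumerate}
\end{enumerate}
Both conditions can be tested with $O(n)$ integer operations, with a constant independent of $p$.
\end{theorem}

Condition (H1) says that no single rounding moves the total out of the cell. Condition (H2) lists the ways in which
two roundings can do so. Longer sequences of roundings give no further condition. To decide exactness, check that $S$
is a float and take $R=S$. To decide agreement, take for $R$ the result of any one run. By (H1) with $G=\emptyset$, a
common result below $2L$ is always the correctly rounded sum.

\begin{corollary}[When enumeration is a proof]\label{cor}
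Take a float32 network of affine layers, ReLUs and max or sum pooling, and a finite domain. For each unit and input,
form the list of the exact network, and assume \eqref{range}.
\begin{enumerate}
\item[(a)] If every list has $K<2^{24}$, the float32 network equals the exact one on the domain, in every order.
\item[(b)] Suppose that in one float32 enumeration each pre-activation has magnitude below $2^{24}g$. Then all orders
reproduce these pre-activations iff every list has $K<2^{24}$.
\item[(c)] Suppose the products are exact and each exact pre-activation has magnitude below $2^{25}g$. Then all
pre-activations are exact in every order iff, for every list, $S$ is a float and (H1), (H2) hold with $R=S$.
\end{enumerate}
\end{corollary}

\subsection{T3: above $2^{p+1}$, the problem is hard}

In this subsection the input is the precision $p$, in unary, and a list of floats, in binary, with an odd term. The
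format has to vary for hardness to be possible. A fixed format has finitely many values, so dynamic programming over
their multiplicities takes polynomial time, of enormous degree.

\begin{theorem}[Hardness]\label{t3}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\eta>0$. Deciding whether a list is exact is coNP-complete, and so is deciding whether all orders
agree. This holds even if $2L<S\le(1+\eta)2L$ and an order returning $S$ is supplied.
\item[(b)] Deciding whether every order returns a value $\le0$ is coNP-complete, even if $S=-4$.
\item[(c)] Deciding whether some order returns at least a given value is NP-complete, even if $p=O(\log n)$ and all
terms are bounded by a polynomial in $n$. So finding a maximising or a minimising order is strongly NP-hard.
\end{enumerate}
All three statements remain true if only left-to-right sums of permutations are allowed.
\end{theorem}

The reductions use double rounding, a well-known effect \cite{figueroa}. The number $4L-5$ rounds to $4L-4$, and
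adding $16$ then gives a tie that rounds to $4L+16$. The total error is $+5$. Rounding $4L+11$ directly has error
$-3$. We build lists in which an order can gain the $+5$ only by solving a subset-sum problem. Part (b) explains why
Corollary~\ref{cor} is about pre-activations: it is already hard to decide whether one ReLU stays off.

\section{Consequences and examples}

\paragraph{A larger certified range.} The list $(L-1,L-1,1-L,1-L)$ has $K=L-1$ and absolute sum $4L-4$. So
Theorem~\ref{t1} admits absolute sums almost four times the earlier bound. No larger factor is possible without
rounding, since $K<L$ gives $P,N<2L$.

\paragraph{Shortest paths.} The shortest-path network of \cite[Theorem~2]{spec} has distance cap $B$ and edge lengths
at most $\ell$. Its float32 certificate asks for $2B+\ell\le2^{24}$. At each of its units the positive terms total at
most $B$, and the negative terms at most $B+\ell$ in magnitude. So $B+\ell\le2^{24}$ suffices, which doubles the
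admissible cap.

\paragraph{Theorem~\ref{t1}(b) stops exactly at $L$.} The list $(L,1)$ is stable at $L$ and is not exact. The list
$(L,3,-3)$ is exact, although one order rounds twice: $L+3$ goes to $L+4$, and then $L+1$ goes to $L$.

\paragraph{Condition (H2) is needed.} The list $(L,1,1,-1)$ satisfies (H1) with $R=L$. Summed from left to right it
returns $L-1$.

\section{Discussion and limitations}

\paragraph{Why the threshold is $2^{p+1}$.} Below it, a cell has at most three integers. Making an inexact partial sum
larger, with the same low bits, then either keeps its error or produces an error too large for the cell. So only
extreme subsets need to be examined. Above the threshold a cell can have five integers, and an error of $+1$ can turn
into a harmless $-3$. A bad order may then have to hit one exact value.

\paragraph{Limitations.} (i) We assume correctly rounded two-operand additions with ties to even. Multi-term adders
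that truncate are not covered. (ii) Theorem~\ref{t2} does not cover fused evaluation of inexact products;
Theorem~\ref{t1} does. (iii) Computing $K$ takes one pass, but the constant in our test for (H2) is very large. We
report no implementation. (iv) The criteria remove the search over orders, not the enumeration of inputs. (v)
Theorem~\ref{t3} concerns growing precision, not float32 alone.

\section*{Impact statement}
These results help to check that a network behaves identically under different summation orders. They say nothing about
whether the function it computes is the intended one.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Facts about rounding}

Let $v(s)$ be the exponent of $2$ in a nonzero integer $s$, its \emph{valuation}. The following facts are elementary.
\begin{enumerate}
\item[(F1)] A nonzero $s$ is a float iff $|s|<2^{v(s)}L$. Otherwise $|s|>2^{v(s)}L$.
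\item[(F2)] Two floats of the same valuation $j$ add exactly. Indeed, their sum is divisible by $2^{j+1}$ and has
magnitude below $2^{j+1}L$.
\item[(F3)] If $s$ is not a float and $j=v(s)$, then $2^{j+2}$ divides $\rho(s)$. Indeed, the spacing of the floats
around $s$ is at least $2^{j+1}$. If it equals $2^{j+1}$, then $s$ is a tie and goes to the even neighbour. It follows
that $\delta(s)\equiv-s\pmod{2^{j+2}}$ and $v(\delta(s))=j$.
\item[(F4)] Let $\eps=\pm1$ and $|\delta(s)|\le2$; the latter is automatic for $|s|\le4L$. By (F1) and (F3),
\begin{align*}
\delta(s)=\eps&\iff s\equiv-\eps\pmod4\ \text{ and }\ |s|>L,\\
\delta(s)=2\eps&\iff s\equiv-2\eps\pmod8\ \text{ and }\ |s|>2L.
\end{align*}
\item[(F5)] Let $|R|<2L$. The cell $C$ is an interval of integers. If it contains some $T\ne R$, then $T$ is a
non-float with $|T|<2L$. So $T$ is odd, $|T|>L$, $|T-R|=1$ and $4\mid R$. Thus $C$ has diameter at most $2$ and at
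most one even element. If $|R|<L$, then $C=\{R\}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{t1}}

(a) Every subset is the leaf set of a subtree in some order. So no operation ever rounds iff every subset sum is a
float. The subset sums are the numbers $P-\sum_{a\in D}|a|$, where $D$ ranges over all subsets. Hence the largest odd
subset sum is $P^*$. Likewise the smallest is $-N^*$. So $K$ is the largest magnitude of an odd subset sum, and by (F1)
the odd subset sums are all floats iff $K<L$. In that case $\mu<L$ as well. Inserting or deleting an odd term of
magnitude $\mu$ turns an even subset sum into an odd one. So each even subset sum has magnitude below $2L$, and is a
float.

(b) By (a) it remains to treat $K\ge L$. By (F5), if an order returns $R$ with $|R|<L$, its last operation is exact.

Suppose first that a term $a$ is not a float. Let $c$ be a computed sum of the other terms, or $0$ if there are none.
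The two orders $\rho(\rho(a)+c)$ and $\rho(a+c)$ cannot both return such an $R$, since that would give $\rho(a)=a$.

Suppose now that all terms are floats. Take a subset whose sum has magnitude $K$, and add it from left to right. Its
sum is not a float, so there is a first inexact addition $a+b$. Let $c$ be a computed sum of all terms not yet used,
or $0$ if there are none. Complete the order in each of the three ways of adding $a,b,c$. If all three return $R$ with
$|R|<L$, then
\[\delta(a+b)=\delta(a+c)=\delta(b+c)=R-(a+b+c).\]
This common value is nonzero. So $a,b,c$ are nonzero, and by (F2) they have distinct valuations $j_1<j_2<j_3$. By
(F3) the three errors have valuations $j_1,j_1,j_2$. They cannot all be equal. \qed

\subsection{Two lemmas on stable lists}

From here to App.~\ref{app:alg}, all terms are floats and $|R|<2L$. A list need not have an odd term. Replacing two
terms by their rounded sum preserves stability at $R$, because each order of the new list is an order of the old one.

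\begin{lemma}[Correct rounding]\label{l1}
A list that is stable at $R$ has $S\in C$.
\end{lemma}
\begin{proof}
We use induction on $n$; the cases $n\le2$ are immediate. For $n\ge3$, induction gives $S+\delta(a+b)\in C$ for every
two terms $a,b$. We may therefore assume that every pair adds inexactly. Then the terms are nonzero and have distinct
valuations.

Let $a,b,c$ have the three smallest valuations, in increasing order. All terms other than $a$ are even, and so is
$\rho(a+b)$. Hence $S+\delta(a+b)$ is even. By (F3), $S+\delta(b+c)$ is a different element of $C$. By (F5) it is odd,
so $a$ is odd, $4\mid R$ and $S+\delta(a+b)=R$.

Suppose there is a fourth term $d$. Add $a+b$ and $c+d$, and apply induction. This puts a second even number,
$R+\delta(c+d)$, in $C$, which is impossible. So $n=3$.

Now $|a|<L$ and $\rho(b+c)+a\in C$, so $|\rho(b+c)|<3L$ and $|b+c|<4L$. As $b+c$ is not a float, (F1) gives $v(b)=1$
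and $|b+c|>2L$. Hence $|S|>L$. Also $|a+b|<3L$, so $\delta(a+b)=\pm1$ and $S=R\mp1$. Since $4\mid R$, (F4) gives
$\rho(S)=R$.
\end{proof}

A \emph{move} replaces a nonempty subset $G$ of the current list by the single term $\rho(s_G)$. Its \emph{input} is
$s_G$ and its \emph{error} is $\delta(s_G)$. The total changes by the error. An addition is a move on two terms.

\begin{lemma}[Moves preserve stability]\label{l2}
If a list is stable at $R$, then so is the list after any move.
\end{lemma}
\begin{proof}
It suffices to compute $\rho(s_G)$ by additions within $G$. By Lemma~\ref{l1}, additions keep the total in $C$, so each
has error at most $2$ in magnitude. By (F3), two multiples of $4$ therefore always add exactly.

As long as possible, add two terms of $G$ that are both odd, both of valuation $1$, or both multiples of $4$. These
additions are exact. We end with $s_G=x+y+z$, where $x$ is odd, $v(y)=1$ and $4\mid z$; an absent term is taken to be
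$0$. If $x+y$ or $y+z$ is a float, perform that addition first. The remaining addition gives $\rho(s_G)$.

Otherwise $x,y\ne0$ and $|y+z|>2L$. So $s_G$ is odd and $|s_G|>L$. Since $|x+y|<3L$, the number $\rho(x+y)$ is a
multiple of $4$ adjacent to $x+y$. Adding $z$ to it is exact, and gives a float that is the multiple of $4$ adjacent to
$s_G$. By (F4) this float is $\rho(s_G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}: the criterion}

\emph{Necessity.} Let the list be stable at $R$. By the two lemmas, every sequence of moves keeps the total in $C$.
This gives (H1), and shows that every move has error at most $2$ in magnitude. Suppose (H2) fails. By (F4), the move on
$G$ has error $\eps$. In case (i), follow it by the move on $X$. In cases (ii) and (iii), follow it by the move on $X$
together with the new term. By (F4) the total becomes $S+2\eps$ or $S+3\eps$. Neither lies in $C$, a contradiction.

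\medskip\noindent\emph{Sufficiency.} Assume (H1), and assume that some order does not return $R$. We show that (H2)
fails. That order is a sequence of moves whose final total is outside $C$. Choose such a sequence of least length $m$.
By (H1), $m\ge2$. Both conditions are invariant under negating the terms and $R$, so we may assume that the final total
lies above $C$.

View the moves as the internal nodes of a forest whose leaves are the terms. The final total is the sum of the values
at the roots. By minimality, every forest with fewer than $m$ internal nodes has its total in $C$.

\emph{Every error is positive.} Delete a node, attach its children to its parent (or make them roots), and recompute.
The node's input is now passed on in place of its rounded value. If its error was $\le0$, monotonicity shows that the
final total does not decrease. This contradicts minimality.

\emph{Every error is at most $2$.} Take a node with input $s$ and leaf set $F$. Keeping only the internal nodes strictly
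below it gives the total $s+S-s_F$, which lies in $C$. By (H1), so does $\rho(s_F)+S-s_F$. Hence $s$ is within $2$ of
a float.

So the errors $e_1,\dots,e_m$, in the order performed, lie in $\{1,2\}$. Let $B_k$ be the set of original terms that
are children of the $k$th node. These sets are disjoint. Every internal node outputs a multiple of $4$, so
\begin{equation}\label{box}
s_{B_k}\equiv-e_k\pmod4.
\end{equation}
The first input is $s_{B_1}$. Since $S$ and $S+e_1$ lie in $C$, so does $S+1$.

\medskip\noindent\emph{Case 1: $S+2\notin C$.} Then $e_1=1$ and $m=2$. Put $\eps=1$, $G=B_1$ and $X=B_2$, and let
$\sigma$ be the sign of $s_G$. By (F4), $s_G\equiv-1\pmod4$ and $\sigma s_G>L$; in particular $\sigma(s_G+1)\ge L$. The
second input is $s_X$ or $u=s_G+1+s_X$.

Let $e_2=1$, so that $s_X\equiv u\equiv-1\pmod4$. If $\sigma s_X<-L$, we have (i). Otherwise $\sigma s_X>-L$ and
$\sigma u>0$. The second input has magnitude above $L$. Whether it is $s_X$ or $u$, this gives $\sigma u>L$, which is
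(ii).

Let $e_2=2$, so that $s_X\equiv2\pmod4$. Neither $S+2$ nor $S-2$ lies in $C$. So (H1) forces the even number
$\delta(s_X)$ to vanish, and $|s_X|<2L$. Hence the second input is $u$, and $\sigma u>-L$. Now (F4) gives (iii).

\medskip\noindent\emph{Case 2: $S+2\in C$.} We show that this cannot occur. All congruences below are modulo $4$. By
(F5), $C=\{S,S+1,S+2\}$, $S\equiv3$ and $|S|>L$. A non-float congruent to $1$ has error congruent to $3$, which (H1)
forbids. So
\begin{equation}\label{one}
s_H\equiv1\ \Longrightarrow\ |s_H|<L.
\end{equation}
Write $\langle H\rangle=\operatorname{sign}(S)\,s_H$. Applying \eqref{one} to a complement gives
\begin{equation}\label{two}
s_H\equiv2\ \Longrightarrow\ \langle H\rangle>|S|-L>0.
\end{equation}
The errors add up to at least $3$, and each proper prefix to at most $2$. So the error sequence is $(2,1)$, $(2,2)$,
$(1,2)$, $(1,1,1)$ or $(1,1,2)$. Partition the terms into $B_1,\dots,B_m$ and the set of remaining terms. The residues
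of the parts follow from \eqref{box} and $S\equiv3$.

If $m=2$, the parts are $X,Y,Y'$ with sums congruent to $3,2,2$. Let $Y$ be the part belonging to the first move of
error $2$. That move has input $s_Y$ or $s_Y+s_X+1$, and its magnitude exceeds $2L$. By \eqref{one}, $|s_X+s_Y|<L$. So
the input is $s_Y$, and \eqref{two} gives $\langle Y\rangle>2L$ and $\langle Y'\rangle>0$. Take an odd term $x$ of $X$;
it has $|x|<L$. Then $s_Y+x$ and $s_Y+s_{Y'}+x$ both have magnitude above $L$. One of them is congruent to $1$, which
contradicts \eqref{one}.

If $m=3$, the parts are $X_1=B_1,X_2,X_3,Y$ with sums congruent to $3,3,3,2$. By \eqref{two} and \eqref{one},
$\langle X_i\rangle<\langle X_i\cup Y\rangle<L$ for each $i$. Therefore
\[\langle X_1\rangle=|S|-\langle X_2\rangle-\langle X_3\cup Y\rangle>-L.\]
So $|s_{B_1}|<L$ and the first move is exact, a contradiction. \qed

\subsection{Proof of Theorem~\ref{t2}: linear time}
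\label{app:alg}

\emph{Testing (H1).} First check that $S\in C$. Let $D=\max(P,N)$, and let $q\ge1$ be the least power of two with
$D\le2qL$. If $q>1$, then $D/2>qL/2$. So in every case an integer of magnitude at least $D/2$ rounds to a multiple
of $q$.

We claim that under (H1) the subset sums have at most $136$ residues modulo $8q$. Say $D=P$; the other case is
symmetric. Under (H1), each subset sum of magnitude at least $D/2$ is within $2$ of a multiple of $q$. Take a set of
terms of one sign, with absolute sum $w$. Both $D$ and $D-w$ are subset sums, and either $w\ge D/2$ or $D-w\ge D/2$. So
$w$ is within $4$ of a multiple of $q$. An arbitrary subset sum is then within $8$ of one. This leaves at most
$8\cdot17=136$ residues.

Process the terms one at a time. For each residue modulo $8q$ that occurs, store the largest and the smallest subset
sum with that residue. Reject if more than $136$ residues occur. At the end, accept iff $S+\delta(s')\in C$ for every
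stored sum $s'$. This takes $O(n)$ operations, and every rejection is correct.

Suppose the algorithm accepts. Let $s$ be a subset sum that is not a float, and put $j=v(s)$. There is a stored $s'$ of
the same sign and residue with $|s'|\ge|s|$, and $|\delta(s')|\le2$. By (F1), $2^j\le q$. So $v(s')=j$, and $s'$ is not
a float either. The number $t=s+\delta(s')$ satisfies
\[t\equiv\rho(s')\pmod{8q},\qquad|t|\le|\rho(s')|\le2qL.\]
If $2q\mid t$, then $t$ is a float. Otherwise $v(t)=v(\rho(s'))$, and $t$ is a float by (F1). Hence
$|\delta(s)|\le2$. By (F3), the errors $\delta(s)$ and $\delta(s')$ both equal $\pm2^j$ and are congruent modulo
$2^{j+2}$. So they are equal, and (H1) holds for $s$.

\medskip\noindent\emph{Testing (H2).} Fix $\eps$, $\sigma$ and one of the three cases. Let $Z$ be the complement of
$G\cup X$. Put $(A_1,A_2,A_3)=(G,Z,X)$ in case (i), and $(A_1,A_2,A_3)=(G,X,Z)$ otherwise. We seek a partition of the
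terms into these three boxes. The constraints are conditions on the box sums modulo $8$, a lower bound on
$\sigma s_{A_1}$, and an upper bound on $\sigma s_{A_3}$.

Call $A_1$ the \emph{home} of a term $a$ if $\sigma a\ge0$, and $A_3$ otherwise. Sending terms home preserves both
inequalities. Among any $8$ integers, some nonempty subset has sum divisible by $8$, by the pigeonhole principle on
prefix sums. Take a solution with the fewest terms away from home. It has at most $7$ terms of a given home in each
other box, so at most $14$ displaced terms per home.

Divide the terms into $16$ classes by home and residue modulo $8$. Exchanging a displaced term with a term of the same
class that is at home and has no larger magnitude preserves all constraints. So we may assume that the displaced terms
are among the $14$ of least magnitude in each class. One pass finds these terms and the sums of all terms with each
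home. A bounded number of placements remains, and each is checked in constant time. \qed

\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}

We first compare binary32 with the integer model. Since $g\ge2^{-149}$, a multiple of $g$ with at most $24$ significant
bits loses nothing to underflow, and a multiple with more bits lies in the normal range. So the two models agree on an
order unless it overflows. An order that overflows returns an infinity or NaN. Hence stability at a finite value in
binary32 implies stability in the integer model.

Conversely, if $K<L$, every intermediate value is a subset sum, and \eqref{range} excludes overflow. If $K\ge L$ and a
list of floats is stable at $R$ with $|R|<2L$, then Lemma~\ref{l1} puts the input of every addition within $2$ of a
subset sum. Here $g\le2^{103}$, so the unscaled input has magnitude at most $2^{127}+2^{104}$. Again nothing overflows.

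ReLU and max are exact, and sum pooling is an affine layer. If all lists pass the relevant criterion, induction over
the layers shows that each unit receives its exact inputs and returns its exact pre-activation. Otherwise take the
first layer with a failing list. All earlier layers are exact in every order, so the unit really sums that list.
Theorem~\ref{t1}(b) or Theorem~\ref{t2} gives an order that does not return the stated value. \qed

\subsection{Proof of Theorem~\ref{t3}}

An order can be written down and evaluated in polynomial time, which gives membership in NP or coNP. We reduce from
two problems in \cite{gj}.
\begin{itemize}
\item \textsc{Subset Sum} is NP-complete. Given positive integers $w_i$ with total $W$, and $1\le\tau\le W$, does some
subset have sum $\tau$?
\item \textsc{3-Partition} is strongly NP-complete. Given $3m$ integers $w_i\in(\beta/4,\beta/2)$ with total $m\beta$,
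can they be split into $m$ groups of sum $\beta$? The integer $\beta$ may be taken polynomial in $m$.
\end{itemize}
All sums below have magnitude less than $8L$. By (F4) and the spacing of the floats, rounding acts as follows.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
magnitude & effect of $\rho$\\
\midrule
$[0,L]$ & none\\
$(L,2L]$ & odd numbers go to the nearest multiple of $4$\\
$(2L,4L]$ & the same, and numbers $\equiv2\pmod4$ go to the nearest multiple of $8$\\
$(4L,8L]$ & all numbers go to the nearest multiple of $8$, and ties to a multiple of $16$\\
\bottomrule
\end{tabular}
\end{center}

\noindent(a) Let $L$ be the least power of two with $L\ge W\max(512,16/\eta)$. The terms are
\[x=\tfrac L2-1,\quad x'=\tfrac L2-5,\quad y=-2L+16W+6,\quad B=3L+16\tau,\quad16,\quad\text{and all }-16w_i.\]
They are floats, and $S=2L+16\tau+16$ lies in the stated range. Adding $x,x',y$ first and then the other terms never
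rounds. So this left-to-right order returns $S$.

Suppose a subset has sum $\tau$. Start from $B$ and add the corresponding terms $-16w_i$, which gives $3L$. Adding $x$,
$x'$ and $16$ gives, in turn, $\frac72L$, $4L-4$ and $4L+16$. The remaining terms $-16w_i$ add exactly. Adding $y$ gives
$\rho(S+6)=S+8$. So the list is not exact, and two left-to-right orders disagree.

Suppose no subset has sum $\tau$, and fix any order. Write each term as a \emph{base}, divisible by $16$, plus an
\emph{offset}. The offsets of $x,x',y$ are $-1,-5,6$, and all others are $0$. The base of a node is the sum of the bases
below it, and its offset is its value minus its base. Count $L/2$ for each of $x,x'$, $-2L$ for $y$ and $3L$ for $B$;
the base of a node is within $L/8$ of this count. We list the possible offsets according to which of $x,x',y$ lie
below the node.
\begin{itemize}
\item \emph{None.} The offset is $0$.
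\item \emph{Only $x$, or only $x'$.} The magnitude is below $4L$. So the offset is in $\{-1,0\}$ or in $\{-5,-4\}$,
respectively. It can change only at a node containing $B$.
\item \emph{Only $y$.} The value is even, at least $-2L+6$ and below $2L$. The offset stays $6$.
\item \emph{$x$ and $y$, or $x'$ and $y$.} With or without $B$, the magnitude lies in $(L,2L)$. In the first case the
offset starts at $5$ or $6$ before rounding, so it lies in $\{4,6\}$. In the second it starts at $1$ or $2$, so it lies
in $\{0,2\}$.
\item \emph{$x$ and $x'$.} At the lowest such node, at most one child contains $B$. So the offset before rounding is
$-6$ or $-5$. An offset $-6$ can only change to $-8$, and $-8$ never changes. If it is $-5$, the node contains $B$ and
has input $4L+16k-5$ for an integer $k$. For $k\ge1$ the offset becomes $-8$. For $k\le0$ it becomes $-4$, and it can
change again only at an input above $4L$. The only positive term that can still be added is $16$. So a further change
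needs $k=0$ with the term $16$ unused, which means that the $w_i$ used so far sum to $\tau$. This is excluded. Hence
the offset lies in $\{-8,-6,-4\}$.
\end{itemize}
The lowest node containing all of $x,x',y$ joins a pair with the third term. Its offset before rounding lies in one of
\[\{-8,-6,-4\}+\{6\},\qquad\{4,6\}+\{-5,-4\},\qquad\{0,2\}+\{-1,0\}.\]
All three sets lie in $[-2,2]$. Rounding keeps such an offset or sends it to $0$. The base of the root is $S$, so the
input of the root lies in $[S-2,S+2]\subset(2L,4L)$. It rounds to $S$. Thus the list is exact.

\medskip\noindent(b) Let $L$ be the least power of two with $L\ge512W$. The terms are
\[x=\tfrac L2-5,\quad1,\quad B=\tfrac72L+16\tau,\quad E=-4L-16(\tau+1-W),\quad16,\quad\text{and all }-16w_i.\]
Give $x$ and $1$ the offsets $-5$ and $1$, and the other terms offset $0$. The bases sum to $0$, so $S=-4$.

Suppose a subset has sum $\tau$. Add $B$, the corresponding terms $-16w_i$, then $x$, then $16$. This gives $4L+16$.
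The remaining terms $-16w_i$ and $E$ bring the sum to $0$, and the last term gives $1>0$.

Suppose no subset has sum $\tau$. A node containing neither $x$ nor $1$ has offset $0$. A node containing $1$ but not
$x$ has offset $0$ or $1$. Consider the nodes containing $x$ but not $1$. Their offset can go from $-5$ to $-8$, where
it stays, or from $-5$ to $-4$. A further change from $-4$ needs magnitude above $4L$, hence a node containing $B$ but
not $E$. The earlier rounding took place below that node. So it did not involve $E$, and it must have involved $B$. As
in (a), the $w_i$ used by then sum to $\tau$, which is excluded. So these nodes have offset at most $-4$.

Where $x$ and $1$ meet, the offset before rounding is therefore negative. Bases are floats, so by monotonicity all
later offsets are $\le0$. The root has base $0$, and the result is $\le0$.

\medskip\noindent(c) Take an instance of \textsc{3-Partition} and put $k=4m$. Define $2k$ \emph{steps}: $k$ copies of
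$-(\beta+1)$, the $3m$ numbers $\beta+1+w_i$, and $m$ copies of $1$. The steps sum to $0$. The terms are $B=4L+16$,
$k$ copies of $-5$, and $16$ times each step. Here $L$ is the least power of two above twice the absolute sum of the
terms other than $B$. So all terms are polynomially bounded, $p=O(\log n)$, and $S=B-5k$. We show that some order
returns at least $B$ iff the partition exists.

Subtrees without $B$ are summed exactly. All errors therefore arise on the path from $B$ to the root. This path has at
most $3k$ additions, and $12k<L/2$. By induction along it, each error has magnitude at most $4$, and each value is a
multiple of $4$ in $(3L,6L)$.

Give a value on the path potential $\Phi=4$ if it is congruent to $4$ modulo $8$, and $\Phi=0$ otherwise. The
\emph{gain} of an addition is its error plus the change in $\Phi$. Suppose the added subtree contains $j$ copies of
$-5$. We claim that the gain is at most $5j$.
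\begin{itemize}
\item Let $j=0$. An exact addition has gain $0$. An inexact one has input above $4L$ and error $\pm4$, and takes $\Phi$
from $4$ to $0$. Its gain is $0$ or $-8$.
\item Let $j\ge1$, with input above $4L$. The new potential is $0$, so the gain is at most $4<5j$.
\item Let $j\ge1$, with input at most $4L$. For $j\ge2$ the gain is at most $2+4<5j$. For $j=1$ the input is odd, so
the gain is at most $5$. Equality needs error $+1$, with $\Phi$ going from $0$ to $4$.
\end{itemize}
The initial potential is $0$. So the total error plus the final potential is at most $5k$.

Suppose the result is at least $B$. Then the total error is $5k$, the final potential is $0$, and every gain equals
$5j$. So the inexact additions alternate between two kinds, $k$ times each. The first kind uses one copy of $-5$, has
input below $4L$ and has error $+1$. The second uses no copy, has input above $4L$ and has error $+4$. Each such pair
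cancels its $-5$.

Let $h$ be $1$ plus the sum of the steps used so far. The two kinds of input are $4L+16h-5$ and $4L+16h-4$. So $h$
starts at $1$, and then alternately descends to a value $\le0$ and ascends to a value $\ge1$, $k$ times each. Every
descent uses a negative step and every ascent a positive one. There are only $2k$ steps, so each uses exactly one.

Let $r=h-1$, measured at the start and after each ascent. Initially $r=0$. A descent requires $r\le\beta$. If the next
step is $\beta+1+w_i$, then $r$ becomes $r+w_i$. If it is $1$, then $r$ becomes $r-\beta$, which must be $\ge0$. So
each of the $m$ steps equal to $1$ occurs at $r=\beta$ and resets $r$ to $0$. The $w_i$ used since the previous reset,
or since the start, sum to $\beta$. These $m$ disjoint groups form the required partition.

Conversely, take a partition and start from $B$. Treat the groups in turn. For each $w_i$ in a group, add
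$-16(\beta+1)$, $-5$ and $16(\beta+1+w_i)$. At the end of the group, add $-16(\beta+1)$, $-5$ and $16$. Throughout,
$0\le r\le\beta$, so each triple has errors $0$, $+1$ and $+4$. This left-to-right order returns $S+5k=B$.

Negating all terms gives the statement for the minimum. In all three reductions the exhibited orders are left-to-right,
while the bounds hold for all trees. This proves the last sentence of the theorem. \qed

\end{document}
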